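# ORDER SELECTION IN FINITE MIXTURE MODELS BY COUNTING REPEATED ATOMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MSCAD method fits $K$ mixture components, clusters them by a logarithmic penalty on the mixing proportions, and merges them by a SCAD penalty. We ask what it returns when the SCAD penalty is removed or tuned arbitrarily. We study global maximizers in exponential families with a compact parameter space and no unknown structure parameter, such as the Poisson family and the normal family with known covariance. Without SCAD, the fitted atoms already coincide exactly. If $K\to\infty$ and $K=o(\sqrt n)$, the number of atoms that occur more than once is consistent for the true order $K_0$, in any fixed dimension. For a scalar parameter and $K=o(\sqrt n)$, MSCAD returns at most $2K_0$ distinct atoms with probability tending to one, simultaneously for all values of its tuning parameter. Neither the factor two nor the rate $o(\sqrt n)$ can be improved. We also construct normal mixtures in which a stronger SCAD penalty turns a consistent order estimate into an over-estimate.

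KEY WORDS: Finite mixture model, Gradient function, Modified likelihood, Order selection, SCAD.

## 1. INTRODUCTION

One way to select the order of a finite mixture is to fit too many components and then remove the surplus. This avoids fitting a separate model for each candidate order, but it needs a rule for deciding which fitted components are the same.

Chen and Khalili (2008) supplied such a rule with MSCAD. The modified likelihood (Chen and Kalbfleisch 1996) keeps the mixing proportions away from zero, and the SCAD penalty (Fan and Li 2001) acts on the gaps between neighboring atoms. They proved consistency for the tuning parameter $\gamma=n^{1/4}\log n$ and a maximizer near the truth. In their simulations, $\gamma/\sqrt n$ is chosen from a fixed interval, and they observed no tendency to over-estimate. Manole and Khalili (2021) extended the method to vector parameters by sorting the atoms before fusing them. Guha, Ho, and Nguyen (2021) merge atoms by thresholding. For the logarithmic penalty alone, Manole and Ho (2022) obtained convergence rates for the atoms, and Rousseau and Mengersen (2011) found approximate duplication of components under a related prior.

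There is also a structural theory of the unpenalized likelihood. The atoms of the nonparametric maximum likelihood estimator (NPMLE) are maxima of a gradient function (Lindsay 1983), and Polyanskiy and Wu (2020) bounded their number by counting its critical points. For finite normal mixtures on a cube, Han, Shen, and Wu (2026) showed that this number is bounded in probability. Zhang and Volgushev (2025) proved tightness of the nonparametric likelihood ratio at finite normal and Poisson mixtures. Le, Pham, Rinaldo, and Ho (2026) found the weak limit of the over-fitted density estimator.

In this paper, we ask how much of the merging in MSCAD is done by SCAD. In exponential families without an unknown structure parameter, the modified likelihood does nearly all of it unaided. When $K\to\infty$ and $K=o(\sqrt n)$, all but a bounded number of the components near each true atom are exactly equal. The order can then be read from the multiplicities, with no fusion penalty, sorting or distance threshold. For scalar parameters we also bound the fitted order along the whole tuning path. To our knowledge, neither result has appeared before.

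Section 2 defines the estimators and Section 3 states the results. Section 4 gives two examples, and Section 5 concludes. The regularity conditions and complete proofs are in the Appendix.

## 2. MIXTURE MODEL AND THE REPEATED-ATOM ESTIMATOR

Let $\{f(y;\theta):\theta\in\Theta\}$ be a family of densities, with $\Theta\subset\mathbb R^d$ compact. Put $f(y;G)=\int f(y;\theta)\,dG(\theta)$. The sample $Y_1,\dots,Y_n$ is drawn from $f(y;G_0)$, where
$$G_0=\sum_{j=1}^{K_0}\pi_{0j}\delta_{\theta_{0j}}$$
does not depend on $n$. Write $l_n(G)=\sum_i\log f(Y_i;G)$.

We fit $G=\sum_{k=1}^K\pi_k\delta_{\theta_k}$ with $K=K_n\ge K_0$ labelled components, whose parameters need not be distinct. For $d=1$, let $\eta_1,\dots,\eta_{K-1}$ be the gaps between the ordered $\theta_k$. MSCAD maximizes
$$\tilde l_n=l_n(G)+C\sum_{k=1}^K\log\pi_k-n\sum_{k=1}^{K-1}p_\lambda(\eta_k),\qquad \lambda=\gamma/\sqrt n, \tag{1}$$
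where $p_\lambda(0)=0$ and
$$p_\lambda'(\eta)=\min\{\lambda,\ (a\lambda-\eta)_+/(a-1)\}.$$
The constants $C>0$ and $a>2$ are fixed. When $\gamma=0$, the last term of (1) vanishes. What remains is the modified likelihood, which is defined for every $d$.

Let $\hat G$ be any global maximizer, and let $\hat K(\gamma)$ be its number of distinct atoms. Call an atom *repeated* if it equals $\hat\theta_k$ for at least two labels $k$, and *simple* otherwise. We propose to estimate $K_0$ by
$$\hat K_{\rm rep}=\text{the number of repeated atoms of }\hat G\text{ when }\gamma=0 .$$

The reason is easiest to see for $d=1$. The fitted atoms are critical points of the gradient function
$$D_n(\theta)=\frac1n\sum_{i=1}^n\frac{f(Y_i;\theta)}{f(Y_i;\hat G)} .$$
Near a true atom, $D_n$ turns out to have a nonzero third derivative. It therefore has at most two critical points there, one maximum and one minimum. Two components cannot share the minimum, because pulling them apart would raise the likelihood.

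## 3. ASYMPTOTIC PROPERTIES

Conditions $A_1$ and $A_2$ are stated in the Appendix. They cover normal location mixtures with known covariance and mixtures of independent Poisson variables. Each result holds for every choice of global maximizer.

For $d=1$, regress the variables $f''(Y;\theta_{0j})/f(Y;G_0)$ linearly on all the variables $f(Y;\theta_{0i})/f(Y;G_0)$ and $f'(Y;\theta_{0i})/f(Y;G_0)$. Let $\Sigma$ be the $K_0\times K_0$ covariance matrix of the residuals.

**Theorem 1** *(Consistency without SCAD). Assume $A_1$–$A_2$. Let $\gamma=0$, $K\to\infty$ and $K=o(\sqrt n)$.*

*(a) The fitted atoms form $K_0$ clusters that shrink in probability to the true atoms. With probability tending to one, each cluster consists of exactly one repeated atom and at most $2^d-1$ simple atoms. In particular, $P(\hat K_{\rm rep}=K_0)\to1$.*

*(b) The repeated atom of the $j$th cluster is $\theta_{0j}+O_p(K^{-1/2}n^{-1/4})$, and its total mixing proportion is $\pi_{0j}+O_p(K^{-1})$.*

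*(c) If $d=1$, the number of simple atoms converges in distribution to the number of positive coordinates of*
$$\arg\max_{v\ge0}\,(2v^\top U-v^\top\Sigma v),\qquad U\sim N(0,\Sigma).$$
*Each of the values $0,1,\dots,K_0$ has positive limiting probability.*

Part (c) confirms the remark of Manole and Khalili (2021) that the number of distinct atoms of the modified likelihood estimator is inconsistent. Part (a) shows that the multiplicities repair this defect. The orthant projection in (c) also governs the EM-test of Li and Chen (2010).

We next allow the SCAD penalty to have any strength.

**Theorem 2** *(The whole tuning path). Assume $A_1$–$A_2$ and $d=1$. Let $K_0\le K=o(\sqrt n)$, where $K$ may be bounded. Then*

*(a) $P\{\hat K(\gamma)\le2K_0\text{ for all }\gamma\ge0\}\to1$;*

*(b) for any $c_n\to\infty$, $P\{\hat K(\gamma)\le\max(1,2K_0-2)\text{ for all }\gamma\ge c_n\}\to1$.*

The bounds are simultaneous in $\gamma$, so they apply to every data-driven choice, including cross-validation. By Theorem 1(c), the bound $2K_0$ is attained with positive limiting probability. Along the way, the proof shows that $P\{\hat K(\gamma_n)=K_0\}\to1$ when $\gamma_n\to\infty$ and $\gamma_n=o(\sqrt n)$.

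The restriction on $K$ is needed in Theorems 1(a) and 2(a).

**Theorem 3** *Assume $A_1$–$A_2$, and let $K\ge c\sqrt n$ for some $c>0$. Then $\liminf_nP\{\hat K(0)\ge N\}>0$ for every $N$.*

One might expect to replace the bound in Theorem 2(b) by $K_0$, since the penalty is designed to merge atoms. The theorem gives exactly this when $K_0\le2$. The next result shows that it is false in general.

**Theorem 4** *(Over-estimation). For every $m\ge1$ there are a normal location mixture with known variance and order $K_0=3m$, a compact interval $\Theta$, and a constant $\lambda>0$ such that*
$$P\{\hat K(\lambda\sqrt n)\ge4m\}\to1\qquad\text{whenever }4m\le K=o(\sqrt n).$$

## 4. EXAMPLES

**Example 1.** (A homogeneous population) Fit $K$ unit-variance normal components to a $N(0,1)$ sample by the modified likelihood, with $K\to\infty$ and $K=o(\sqrt n)$. With limiting probability $1/2$, all $K$ fitted means are equal. With limiting probability $1/2$, exactly $K-1$ are equal and one stands apart. No other pattern survives. If $K$ is of order $\sqrt n/\log n$, the common value has error $O_p\{(\log n/n)^{1/2}\}$.

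**Example 2.** (A penalty that splits components) Take normal components with known variance $\sigma^2$, and let
$$G_0=\tfrac{1-w}{2}\,\delta_{-\sigma}+w\,\delta_0+\tfrac{1-w}{2}\,\delta_{\sigma},\qquad \sigma^2=w^{7/4},\qquad\lambda=\sigma/(2a).$$
Here $w$ is small and fixed, and $K\ge4$ is fixed. With probability tending to one, MSCAD selects three components at $\gamma=n^{1/4}\log n$. At the larger value $\gamma=\lambda\sqrt n$ it selects exactly four, by Theorem 2(b) and the proof of Theorem 4. Keeping the light middle component would cost a full SCAD penalty. It is cheaper to imitate it by splitting both heavy components slightly. Thus the fitted order is not monotone in $\gamma$, and Theorem 2(b) is sharp for $K_0=3$.

The small variance matters because SCAD is not scale equivariant. The example does not contradict the unit-variance simulations of Chen and Khalili (2008).

## 5. CONCLUSIONS

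Under $A_1$–$A_2$, the modified likelihood with $K\to\infty$ and $K=o(\sqrt n)$ fuses components by itself, and its multiplicities identify the order in any fixed dimension. The only quantity that must vary with $n$ is the upper bound $K$. For a scalar parameter and $K=o(\sqrt n)$, no choice of SCAD tuning asymptotically more than doubles the order.

The results concern global maximizers at a fixed $G_0$. We have not studied whether a particular algorithm finds these maximizers, nor the finite-sample performance of $\hat K_{\rm rep}$. An unknown structure parameter is not covered. We also have not determined the best bound in Theorem 2(b) for $K_0\ge4$, or the best bound on the number of simple atoms for $d\ge2$.

## APPENDIX: Regularity Conditions and Proofs

**Regularity Conditions**

$A_1$. The set $\Theta$ is a product of compact intervals. The $\theta_{0j}$ are distinct interior points, and $\pi_{0j}>0$. The density is $f(y;\theta)=\exp\{\xi(\theta)^\top y-\kappa(\theta)\}$ relative to a measure $\nu$ on $\mathbb R^d$ with $\int e^{c\|y\|}d\nu<\infty$ for all $c$. The map $\xi$ is real-analytic near $\Theta$, and $\xi'>0$ if $d=1$.

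$A_2$. The functions $\theta\mapsto f(y;\theta)$, $y\in\operatorname{supp}\nu$, span a dense subspace of $C^3(\Theta)$.

For the normal family, and for Poisson means bounded away from zero, the closed span contains $e^{-\kappa}$ times every polynomial. Hence $A_2$ holds. In general, $A_2$ implies that $G$ is identifiable and that $\nu$ has infinite support.

**Notation**

Let $P_0$ and $P_n$ be the true and empirical distributions, and let $\langle g,h\rangle=P_0(gh)$. The letter $A$ denotes a positive constant, and $E(y)$ a function of the form $Ae^{A\|y\|}$. Both may change from line to line. By $A_1$, the ratio $f(y;\theta)/f(y;G)$ and each of its $\theta$-derivatives are bounded by some $E(y)$. These bounds are uniform in $G$ and in $\theta$ in a complex neighborhood of $\Theta$.

Put $s_\theta=f(\cdot;\theta)/f(\cdot;G_0)$ and $W_n(\theta)=\sqrt n\,P_n(s_\theta-1)$. The central limit theorem in a Hilbert space of holomorphic functions gives a Gaussian limit $W$. By the extended Skorohod coupling (Kallenberg 2002, Corollary 6.12), we may realize the samples of all sizes on one space so that, almost surely,

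* $W_n\to W$ uniformly on a complex neighborhood of $\Theta$;
* $P_n\to P_0$ weakly, and $P_ne^{c\|y\|}\to P_0e^{c\|y\|}$ for all integers $c$.

Then $\max_iE(Y_i)=o(n^\delta)$ for every $\delta>0$. Also $P_ng_n\to P_0g$ whenever the $g_n$ are continuous, $g_n\to g$ locally uniformly, and $|g_n|\le E$.

We fix such an outcome, an arbitrary sequence $\gamma_n$, and arbitrary maximizers. It suffices to show that every subsequence has a further subsequence on which the claim holds. We therefore pass to subsequences without comment. Constants may depend on the outcome unless stated otherwise.

We regard signed measures as elements of the dual space $C^3(\Theta)^*$. For $\Lambda$ in this space, let
$$h_\Lambda(y)=\Lambda\{\theta\mapsto s_\theta(y)-1\},\qquad Z(h_\Lambda)=\Lambda W,\qquad q(\Lambda)=\Lambda W-\tfrac12\|h_\Lambda\|^2 .$$
Then $Z$ is a centered linear Gaussian process with covariance $\langle\cdot,\cdot\rangle$. By $A_2$, $h_\Lambda=0$ only if $\Lambda$ is a multiple of $G_0$. In particular, the derivatives of $s_\theta$ of orders $0$ to $3$ at the true atoms are linearly independent.

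Up to a constant, (1) equals $l_n(G)-CB(\pi)-nS_\lambda(T)$. Here $T$ is the support of $G$, $S_\lambda(T)$ is the sum of $p_\lambda$ over its gaps, and
$$B(\pi)=-\sum_k\log(K\pi_k)=\sum_k\{K\pi_k-1-\log(K\pi_k)\}$$
is a sum of nonnegative terms. Since $p_\lambda$ is concave and nondecreasing, deleting a point of $T$ never increases $S_\lambda$. We have $p_\lambda(\eta)\ge\lambda\eta/2$ for $\eta\le a\lambda$, and $p_\lambda(\eta)=b:=(a+1)\lambda^2/2$ for $\eta\ge a\lambda$.

A distribution with $N\le K$ atoms of masses $w_j$ can be represented with $K$ labels so that
$$B\le N^2\sum_j(Kw_j)^{-1}. \tag{2}$$
To see this, give atom $j$ a number $m_j\ge1$ of equally weighted labels, with $\sum m_j=K$ and $|m_j-Kw_j|\le N$. Then
$$B=\sum_j m_j\log\frac{m_j}{Kw_j}\le\sum_j\frac{(m_j-Kw_j)^2}{Kw_j}.$$

Finally, stationarity in the proportions gives
$$D_n(\hat\theta_k)-1=C(K-1/\hat\pi_k)/n . \tag{3}$$

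**Preliminary Lemmas**

Let $Q(\theta)=\prod_j\|\theta-\theta_{0j}\|^2$. Let $\mathcal U$ consist of $Q$ and finitely many polynomials that form a basis for interpolating values and gradients at the true atoms. Put
$$\varepsilon(G)=\sum_{u\in\mathcal U}\Big|\int u\,d(G-G_0)\Big| .$$
The tightness of the likelihood ratio in the first lemma is due to Zhang and Volgushev (2025) for normal and Poisson mixtures. Our proof uses an inequality of Gassiat (2002).

**Lemma 1** *(a) The closure $\mathcal K$ of $\{(G-G_0)/\varepsilon(G):G\ne G_0\}$ in $C^3(\Theta)^*$ is compact, and $h_\Lambda\ne0$ on $\mathcal K$.*

*(b) For large $n$ and all $G$, $l_n(G)-l_n(G_0)\le A\sqrt n\,\varepsilon(G)-n\varepsilon(G)^2/A$.*

*(c) If $\sqrt n(G_n-G_0)\to\Lambda$, then $l_n(G_n)-l_n(G_0)\to q(\Lambda)$. With $D_n$ computed at $G_n$,*
$$R_n:=\sqrt n(D_n-1)\to R,\qquad R(\theta)=W(\theta)-\langle s_\theta,h_\Lambda\rangle,$$
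*uniformly on a complex neighborhood of $\Theta$.*

*Proof.* (a) A function $u\in C^2$ differs from its interpolant by at most $A\|u\|_{C^2}Q$. Hence the normalized differences are bounded in $C^2(\Theta)^*$, and so relatively compact in $C^3(\Theta)^*$. Each $\Lambda\in\mathcal K$ has $\Lambda1=0$ and $\sum_{\mathcal U}|\Lambda u|=1$. It is therefore not a multiple of $G_0$.

(b) Write $f(\cdot;G)/f(\cdot;G_0)=1+\varepsilon h_\Lambda$ with $\Lambda\in\mathcal K$. The inequality $\log(1+x)\le x-x_-^2/2$ gives
$$l_n(G)-l_n(G_0)\le\sqrt n\,\varepsilon\,\Lambda W_n-\tfrac12n\varepsilon^2P_n(h_\Lambda)_-^2 .$$
Since $h_\Lambda$ is nonzero with mean zero, $P_0(h_\Lambda)_-^2>0$. By compactness, $P_n(h_\Lambda)_-^2$ is eventually bounded below on $\mathcal K$.

(c) The density ratio is $1+h_n/\sqrt n$, where $h_n\to h_\Lambda$ locally uniformly and $|h_n|\le E$. The first claim follows by expanding the logarithm. The second follows from
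$$R_n(\theta)=W_n(\theta)-P_n\{s_\theta h_n/(1+h_n/\sqrt n)\}.\qquad ♠$$

Let $\mathcal C$ be the closed convex cone of functionals
$$\Lambda u=\sum_j\big\{\alpha_ju(\theta_{0j})+\beta_j^\top\nabla u(\theta_{0j})+\operatorname{tr}(V_j\nabla^2u(\theta_{0j}))\big\},\qquad \sum_j\alpha_j=0,\quad V_j\succeq0 .$$
These are the local directions of the tangent set of Le et al. (2026). For $d=1$ we write $v_j$ for $V_j$.

Every $\Lambda\in\mathcal C$ is the limit of $(G_t-G_0)/t$ as $t\downarrow0$, where $G_t$ puts mass $(\pi_{0j}+t\alpha_j)/(2d)$ at each of the points
$$\theta_{0j}+t\beta_j/\pi_{0j}\pm(2dt/\pi_{0j})^{1/2}V_j^{1/2}e_i,\qquad i=1,\dots,d, \tag{4}$$
and the $e_i$ are the coordinate vectors.

**Lemma 2** *Let $K=o(\sqrt n)$. Suppose that $\gamma_n=0$, or that $d=1$ and $\lambda_n\to0$.*

*(a) We have $A^{-1}\le K\hat\pi_k\le A$ for all $k$. The fitted atoms form $K_0$ clusters that shrink to the true atoms.*

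*(b) The mass of cluster $j$ is $\pi_{0j}+O(n^{-1/2})$. Its first and second moments about $\theta_{0j}$ are $O(n^{-1/2})$. Moreover, $\sqrt n(\hat G-G_0)\to\Lambda\in\mathcal C$, with $V_j=0$ if cluster $j$ has only one distinct atom.*

*(c) Every fitted atom is a critical point of $D_n$. Also $R(\theta_{0j})=0$ and $\nabla R(\theta_{0j})=0$.*

*(d) The sequence $\gamma_n^2(\hat K-K_0)$ is bounded.*

*Proof.* Let $\hat T$ be the fitted support. Comparison with $G_0$, represented as in (2), gives
$$l_n(\hat G)-l_n(G_0)\ge CB(\hat\pi)+n\{S_\lambda(\hat T)-(K_0-1)b\}-O(1). \tag{5}$$
The right side is at least $-o(n)$, so $\varepsilon(\hat G)\to0$ by Lemma 1(b). Thus $\hat T$ contains points tending to each true atom. Deleting all other points shows that $S_\lambda(\hat T)\ge(K_0-1)b$.

A second use of Lemma 1(b) now gives $\varepsilon(\hat G)=O(n^{-1/2})$, and shows that both penalty terms in (5) are bounded. The bound on $B$ yields the bounds on $K\hat\pi_k$. Hence
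$$Q(\hat\theta_k)\le\varepsilon(\hat G)/\hat\pi_k=O(K/\sqrt n)\to0,$$
which proves (a).

For (b), apply $\hat G-G_0$ to smooth functions that equal a polynomial of degree at most two near $\theta_{0j}$ and vanish near the other true atoms. This bounds the moments, and Taylor's formula identifies the limit. A cluster with one atom has second moment $O(1/n)$, because its first moment is $O(n^{-1/2})$.

We next show that no gap lies in $(0,a\lambda_n)$. Otherwise take a maximal run of atoms joined by such gaps. It lies in one cluster and has length $0<\ell\le Ka\lambda_n$. Move all its labels to their weighted mean $\bar\theta$. The adjoining gaps were at least $a\lambda_n$ and only grow. The SCAD term therefore falls by at least
$$n\lambda_n\ell/2\ge n\ell^2/(2aK).$$

Put $\rho=\sum\hat\pi_k(\hat\theta_k-\bar\theta)^2$, summed over the run. Then $\rho\le\ell^2$ and $\rho=O(n^{-1/2})$. The density at $Y_i$ is multiplied by $1+x_i$, where $|x_i|\le\rho E(Y_i)\to0$ uniformly in $i$. Further,
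$$\sum_ix_i=\sqrt n\sum\hat\pi_k\{R_n(\bar\theta)-R_n(\hat\theta_k)\}=O(\sqrt n\rho),\qquad\sum_ix_i^2=O(n\rho^2)=O(\sqrt n\rho).$$
The log-likelihood thus falls by only $O(\sqrt n\ell^2)$. Since $K=o(\sqrt n)$, the move increases (1), a contradiction.

It follows that $S_\lambda(\hat T)=(\hat K-1)b$, and (d) follows from (5). Also $p_\lambda'$ vanishes at every nonzero gap. Moving all the labels of one atom together then shows that $\nabla D_n=0$ at that atom. Finally, (3) gives $R_n(\hat\theta_k)=O(K/\sqrt n)\to0$. This proves (c). ♠

**Lemma 3** *In Lemma 2, let $d=1$. Outside a fixed null set, every cluster has at most two distinct atoms, and cluster $j$ has two if and only if $v_j>0$.*

*Proof.* Write $s_j^{(i)}$ for the $i$th derivative of $s_\theta$ at $\theta_{0j}$. For $J\subset\{1,\dots,K_0\}$, let $H_J$ be the span of $s_j^{(0)}-1$ and $s_j^{(1)}$ for all $j$, together with $s_j^{(2)}$ for $j\in J$. Let $\Pi_J$ be the projection onto $H_J$.

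The variables $Z(s_j^{(3)}-\Pi_Js_j^{(3)})$ are nondegenerate normal. So are the variables $Z(s_j^{(2)}-\Pi_Js_j^{(2)})$ with $j\notin J$. There are finitely many of them, and we discard the null set on which any one vanishes.

Now let $J$ be the set of clusters with at least two distinct atoms. By Lemma 2(b), $h_\Lambda\in H_J$. By Lemma 2(c) and Rolle's theorem, $R''(\theta_{0j})=0$ for $j\in J$. Together with Lemma 2(c), this says that $Z(g)=\langle g,h_\Lambda\rangle$ for all $g\in H_J$. Hence, for every $j$,
$$R'''(\theta_{0j})=Z(s_j^{(3)}-\Pi_Js_j^{(3)})\ne0 .$$
So $D_n'''$ has no zero in a fixed neighborhood of $\theta_{0j}$, and $D_n'$ has at most two zeros there.

If $j\in J$ and $v_j=0$, then $h_\Lambda\in H_{J\setminus\{j\}}$. The same calculation gives $R''(\theta_{0j})=Z(s_j^{(2)}-\Pi_{J\setminus\{j\}}s_j^{(2)})\ne0$, a contradiction. The converse is in Lemma 2(b). ♠

The last lemma is a form of the classical variation-diminishing argument (Karlin 1968). Lindsay and Roeder (1993) applied such arguments to gradient functions. Let $z(\Phi)$ be the number of real zeros of $\Phi$, counted with multiplicity.

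**Lemma 4** *Let $\Phi$ be real-analytic on $\mathbb R$. Suppose that $(\partial-c_1)\cdots(\partial-c_s)\Phi$ has no zero and has sign $\omega$. Then*
$$z(\Phi)+I\{\Phi\text{ has sign }-\omega\text{ near }+\infty\}+I\{\Phi\text{ has sign }-(-1)^s\omega\text{ near }-\infty\}\le s .$$

*Proof.* By Rolle's theorem for $e^{-cx}\Phi$, each operator $\partial-c$ lowers the number of zeros by at most one. If it lowers the number by exactly one, the new function has no zero to the right of the last zero of the old one. The two then have the same sign near $+\infty$.

Thus $z(\Phi)\le s$, and equality forces the sign $\omega$ near $+\infty$. The product of the two end signs of $\Phi$ is $(-1)^{z(\Phi)}$. So both indicators vanish if $z(\Phi)=s$, and exactly one equals one if $z(\Phi)=s-1$. The remaining cases are trivial. ♠

We apply the lemma to transforms $\Phi(x)=\int e^{xy}g(y)\,d\nu(y)$. Suppose that $g$ is continuous, has finitely many zeros, and changes sign exactly at $c_1,\dots,c_s$. Then the hypothesis holds, because $g(y)\prod(y-c_i)$ has constant sign. In this case the two indicators record whether $\Phi$ and $g$ have different signs near $+\infty$ and near $-\infty$.

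**Proof of Theorem 1.** *Step 1: the limit.* Lemma 2 gives $\sqrt n(\hat G-G_0)\to\Lambda\in\mathcal C$. Since $K\to\infty$, (2) shows that the competitors (4), with $t=n^{-1/2}$, can be represented with $B\to0$. By Lemma 1(c), $\Lambda$ maximizes $q$ over $\mathcal C$.

As $q$ is strictly concave there, $\Lambda$ is unique. It depends only on the derivatives of $W$ of order at most two at the true atoms. The same is true of $H=\nabla^2R(\theta_{0j})$ and of its kernel $\mathcal N$.

Given those derivatives, the symmetric tensor $F=\nabla^3R(\theta_{0j})$ has a nondegenerate normal distribution. Singular cubic forms lie in a proper algebraic subset of all cubic forms. Hence, almost surely, the form $F(x,x,x)$ restricted to $\mathcal N$ has no critical point other than zero in the complexification of $\mathcal N$.

*Step 2: at most $2^d$ distinct atoms.* We use two facts about holomorphic maps (Arnold, Gusein-Zade, and Varchenko 1985, Sections 5 and 12).

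* A germ $\mathbb C^r\to\mathbb C^r$ whose leading terms are $r$ quadratic forms, with no common zero except the origin, has a zero of multiplicity $2^r$.
* The multiplicity of an isolated zero equals the number of zeros, counted with multiplicity, that any sufficiently close holomorphic map has in a small fixed ball.

Let $r=\dim\mathcal N$, and use coordinates $(x,x')\in\mathcal N\oplus\mathcal N^\perp$ centered at $\theta_{0j}$. The equation $\nabla_{x'}R=0$ has a unique local solution $x'=O(\|x\|^2)$. Substituting it reduces $R$ to $F(x,x,x)/6+O(\|x\|^4)$. So $\nabla R$ has a zero of multiplicity $2^r$ at $\theta_{0j}$.

By Lemmas 1(c) and 2(c), cluster $j$ has at most $2^r\le2^d$ distinct atoms. Its number of labels tends to infinity, because $\hat\pi_k\le A/K$. At least one of its atoms is therefore repeated.

*Step 3: at most one repeated atom.* Suppose that labels $k$ and $l$ share an atom. Move them by $t\hat\pi_lu$ and $-t\hat\pi_ku$, respectively. The log-likelihood changes by
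$$\tfrac12nt^2\hat\pi_k\hat\pi_l(\hat\pi_k+\hat\pi_l)\,u^\top\nabla^2D_n\,u+O(t^3).$$
Thus $\nabla^2R_n\preceq0$ at every repeated atom.

Suppose that cluster $j$ has two repeated atoms, $x_n$ and $x_n+\eta_ne_n$, where $0<\eta_n\to0$, $\|e_n\|=1$ and $e_n\to e$. Let $H_n$ and $H_n'$ be the Hessians of $R_n$ at these points. Both points are critical, so Taylor's formula and the trapezoidal rule give
$$H_ne_n=-\tfrac12\eta_nF(e,e,\cdot)+o(\eta_n),\qquad e_n^\top(H_n+H_n')e_n=O(\eta_n^2).$$
The first relation shows that $e\in\mathcal N$. Since $H_n,H_n'\preceq0$, the second shows that $e_n^\top H_ne_n=O(\eta_n^2)$. For $u\in\mathcal N$ we have $u^\top H_nu\to0$, and the Cauchy–Schwarz inequality for $-H_n$ gives
$$(u^\top H_ne_n)^2\le|u^\top H_nu|\,|e_n^\top H_ne_n|=o(\eta_n^2).$$
Hence $F(e,e,u)=0$ for all $u\in\mathcal N$. This contradicts Step 1 and proves (a).

*Step 4: parts (b) and (c).* A simple atom in cluster $j$ has $\hat\pi_k=O(1/K)$ and $\hat\pi_k\|\hat\theta_k-\theta_{0j}\|^2=O(n^{-1/2})$. It therefore contributes $O(K^{-1/2}n^{-1/4})$ to the first moment of the cluster. There are boundedly many simple atoms, so (b) follows from Lemma 2(b).

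For $d=1$, part (a) and Lemma 3 show that the number of simple atoms is eventually $\#\{j:v_j>0\}$. Maximizing $q$ over $\alpha$ and $\beta$ leaves the quadratic program in (c), with $U_j=Z(s_j^{(2)}-\Pi_\emptyset s_j^{(2)})$.

The solution of this program has support $J$ whenever $U=\Sigma v-v'$, where $v$ is positive on $J$ and zero elsewhere, and $v'$ is positive off $J$ and zero on $J$. Such vectors $U$ form a nonempty open set. Every $J$ thus has positive probability. ♠

**Proof of Theorem 2.** We may suppose that $\lambda_n\to\lambda\in[0,\infty]$. If $\lambda=0$, Lemma 3 gives $\hat K\le2K_0$. If also $\gamma_n\to\infty$, Lemma 2(d) gives $\hat K=K_0$. It remains to prove $\hat K\le\max(1,2K_0-2)$ when $\lambda>0$.

Shifting to the right all atoms on the left of a nonzero gap $\eta$ shows that
$$p_{\lambda_n}'(\eta)\le\sup_\Theta|D_n'|=O(1). \tag{6}$$
If $\lambda=\infty$, the left side eventually equals $\lambda_n$, so $\hat K=1$.

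Now let $0<\lambda<\infty$. Suppose that $\hat G\to G^*$ weakly and that $\hat T\to T^*$ in Hausdorff distance. Then $D_n$ converges with all its derivatives to the analytic function
$$D(\theta)=P_0\{f(\cdot;\theta)/f(\cdot;G^*)\}.$$

If $G^*=G_0$, then $D\equiv1$. By (6), every nonzero gap is at least $a\lambda-o(1)$ and costs $b-o(1)$. Comparison with $G_0$ and Lemma 1(b) give $S_{\lambda_n}(\hat T)\le(K_0-1)b+o(1)$. Hence $\hat K\le K_0$.

Assume from now on that $G^*\ne G_0$. Then $\int D\,dG_0>1$, since $\int D\,dG_0-1$ is the chi-square divergence between the two mixture densities. So $D-1$ has finitely many zeros in $\Theta$.

*Step 1: $D=1$ on $T^*$.* Suppose that $\hat\pi_k=O(1/n)$ for some label $k$. Move this label to a label $l$ with $\hat\pi_l\ge1/K$, and equalize their two proportions.

The SCAD term does not increase. The density is multiplied by at least $1-\hat\pi_kE$, so $l_n$ falls by at most $O(1)$. But $B$ falls by at least $\log\{\hat\pi_l/(4\hat\pi_k)\}\to\infty$. This is impossible, so $n\min_k\hat\pi_k\to\infty$.

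By (3), $D=1$ on $T^*$. In particular, $T^*$ is finite, and it carries $G^*$.

*Step 2: a local count.* For $t\in T^*$, let $r(t)$ be the number of distinct fitted atoms tending to $t$. Let $\mu(t)$ be the multiplicity of $t$ as a zero of $D-1$. We claim that $r(t)\le\mu(t)$, and that $r(t)=1$ at the extreme points of $T^*$.

Suppose that these atoms are $x_1<\dots<x_r$ with $r\ge2$. Their gaps lie where $p_{\lambda_n}$ is linear, so $D_n'(x_i)=0$ for $1<i<r$. Let $\eta_L$ be the gap to the left of $x_1$, and $\eta_R$ the gap to the right of $x_r$. Read $p'_{\lambda_n}$ as zero for a missing gap. Moving $x_1$ or $x_r$ inward, and noting that their masses are at most one, gives
$$D_n'(x_1)\le p_{\lambda_n}'(\eta_L)-\lambda_n\le0\le\lambda_n-p_{\lambda_n}'(\eta_R)\le D_n'(x_r). \tag{7}$$
Both ends of (7) tend to $D'(t)$. Hence $t$ has a neighbor in $T^*$ on each side, at distance at most $\lambda$.

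Adding a point $x$ in either of these gaps leaves $S_\lambda(T^*)$ unchanged. The competitor $(1-\delta)G^*+\delta\,\delta_x$ has at most $|T^*|+1\le K$ atoms, and it has $B=O(1)$ by (2). Also $\liminf S_{\lambda_n}(\hat T)\ge S_\lambda(T^*)$. Dividing (1) by $n$ and passing to the limit shows that the competitor has expected log-likelihood at most that of $G^*$. Letting $\delta\downarrow0$ gives $D(x)\le1$.

Thus $t$ is a strict local maximum of $D$. For small fixed $\zeta>0$, we eventually have $D_n'(t-\zeta)>0>D_n'(t+\zeta)$. By (7), $D_n'$ has a zero in $(t-\zeta,x_1]$ and another in $[x_r,t+\zeta)$. It therefore has at least $r$ zeros in $(t-\zeta,t+\zeta)$. Its derivative of order $\mu(t)-1$ does not vanish there, so $r\le\mu(t)-1$. This proves the claim.

*Step 3: a global count.* If $|T^*|=1$, then $\hat K=1$. Otherwise let $t_L<t_R$ be the extreme points of $T^*$. Moving the extreme fitted atoms inward gives $D'(t_L)\le0\le D'(t_R)$.

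Put $g=f(\cdot;G_0)/f(\cdot;G^*)-1$ and $\Phi(x)=\int e^{xy}g(y)\,d\nu(y)$. Then
$$D(\theta)-1=e^{-\kappa(\theta)}\Phi(\xi(\theta)).$$
Let $e_L$ and $e_R$ be the indicators that $g$ is negative near $-\infty$ and near $+\infty$.

The numerator of $g$ is an exponential sum whose coefficients have the signs of the masses of $G_0-G^*$. At most $K_0$ of them are positive. By Descartes' rule for exponential sums, the number $s$ of sign changes of $g$ satisfies
$$s\le2K_0-2+e_L+e_R .$$

By Step 2, the zeros of $\Phi$ at $\xi(T^*)$ contribute at least $\hat K$ to the left side of Lemma 4. If $e_L=1$, one further unit is contributed, because one of the following holds:

* $\mu(t_L)\ge2>r(t_L)$;
* $\Phi$ has a zero to the left of $\xi(t_L)$;
* $D'(t_L)<0$ and $\Phi$ is positive everywhere to the left of $\xi(t_L)$, so that $\Phi$ and $g$ differ in sign near $-\infty$.

The same argument applies at $t_R$. Hence $\hat K+e_L+e_R\le s$, and $\hat K\le2K_0-2$. ♠

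**Proof of Theorem 3.** In this proof the constants $A$ are nonrandom and do not depend on $t$. Choose distinct points $x_1,\dots,x_N\in\Theta$ that are not true atoms. Put
$$\Lambda_1=\sum_i(\delta_{x_i}-G_0),\qquad M(\theta)=\langle s_\theta,h_{\Lambda_1}\rangle .$$
For fixed $t\ge1$ and large $n$, (2) shows that the competitor $G_0+t\Lambda_1/\sqrt n$ can be represented with $B\le A$. This is where $K\ge c\sqrt n$ is used.

The function $M$ is the covariance of $W$ with $\Lambda_1W$, so it lies in the Cameron–Martin space of $W$. The event $\|W-tM\|_{C^3}\le1$ therefore has positive probability.

By Lemma 1, $\sqrt n(\hat G-G_0)$ tends along subsequences to a nonnegative multiple $\Lambda$ of an element of $\mathcal K$, and $q(\Lambda)\ge q(t\Lambda_1)-A$. Now
$$q(\Lambda)-q(t\Lambda_1)=-\tfrac12\|h_\Lambda-th_{\Lambda_1}\|^2+(\Lambda-t\Lambda_1)(W-tM),$$
and $\|\Lambda\|\le A\|h_\Lambda\|$ by Lemma 1(a). On the event above, it follows that
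$$\|h_\Lambda-th_{\Lambda_1}\|^2\le A(\|h_\Lambda\|+t),\qquad\text{so}\qquad\|h_{\Lambda/t}-h_{\Lambda_1}\|\le At^{-1/2}.$$
Thus $\Lambda/t$ stays in a fixed compact set, on which $\Lambda\mapsto h_\Lambda$ is continuous and injective. Hence $\Lambda/t\to\Lambda_1$ as $t\to\infty$, uniformly over these events.

Take smooth functions $u_i$ with $u_i(x_i)=1$, whose supports are disjoint and miss the true atoms. Then $\Lambda_1u_i=1$. For a large nonrandom $t$, we therefore have $\Lambda u_i>0$ for all $i$. On an event of positive probability, $\hat G$ thus eventually has an atom in each of the $N$ supports. Fatou's lemma completes the proof. ♠

**Proof of Theorem 4.** Measure $y$ and $\theta$ in units of $\sigma$, and let $\phi$ be the standard normal density. Fix $L\ge4$ and take $\Theta=[0,(m+1)L]$. Let $G_1$ be uniform on the $2m$ points $iL\pm1$, and let $G_2$ be uniform on the $m$ points $iL$, for $i=1,\dots,m$. Put
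$$G_0=(1-w)G_1+wG_2,\qquad\sigma^2=w^{7/4},\qquad\lambda=\sigma/(2a).$$
In these units the SCAD term is $n\sigma^2S$, where $S=S_{1/(2a)}$. Below, $p$ and $b$ also refer to the tuning value $1/(2a)$. The objects $h$, $\mathcal K$, $\mathcal C$ and the norm are formed at $G_1$ instead of $G_0$.

*Step 1: a least squares problem.* Minimize $\|h_\Lambda-h_{G_2}\|$ over the linear span of $\mathcal C$. We claim that, for suitable $L$, the solution has every $v_j>0$.

First let $m=1$, and translate the three points to $-1,0,1$. The constraint $\sum\alpha_j=0$ may be dropped, since the unconstrained projection preserves the mean. The residual is $\phi u/f(\cdot;G_1)$, where
$$u(y)=1-P_+(y)e^{y}-P_-(y)e^{-y}$$
and $P_\pm$ are polynomials of degree at most two, with quadratic coefficients $e^{-1/2}v_\pm$.

The normal equations say that $\int e^{xy}u(y)\phi(y)^2/f(y;G_1)\,dy$ has zeros of multiplicity at least three at $x=\pm1$. By Lemma 4, $u$ has at least six sign changes. Since $(\partial^2-1)^3u=-1$, the same lemma shows that $u$ is negative near both $\pm\infty$.

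If $v_+$ or $v_-$ were zero, five of these six operators would reduce $u$ to a nonzero constant. Then $u$ could have only five zeros. Hence $v_+>0$ and $v_->0$.

For general $m$, let $L\to\infty$. Inner products within a triple tend to $m$ times their values for $m=1$, by dominated convergence. Inner products between different triples tend to zero, by the Cauchy–Schwarz inequality on each side of the midpoint. The normal equations therefore decouple in the limit. We fix $L$ so large that every $v_j>0$.

*Step 2: the population criterion.* Let
$$\Psi(G)=\mathrm{KL}\{f(\cdot;G_0),f(\cdot;G)\}+\sigma^2S(\operatorname{supp}G).$$
Suppose that $G_w$ is finitely supported, and that $\Psi(G_w)\le\Psi(G)$ for all $G$ with at most $4m$ atoms. We show that $G_w$ has at least $4m$ atoms when $w$ is small.

Let $w\to0$. Since $\Psi(G_1)=O(w^2)+\sigma^2(2m-1)b\to0$, we have $G_w\to G_1$. Choose an atom of $G_w$ tending to each atom of $G_1$. The gaps between the chosen atoms exceed $1$, while $p$ is constant beyond $1/2$. Any further atom, at distance $\delta$ from the chosen ones, forces $S\ge(2m-1)b+p(\delta)$.

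Comparison with $G_1$ now shows that the Kullback–Leibler term is $O(w^2)$, and that $p(\delta)=O(w^{1/4})$. All atoms of $G_w$ therefore cluster at those of $G_1$.

By Pinsker's inequality, $f(\cdot;G_w)$ is within $O(w)$ of $f(\cdot;G_1)$ in $L^1$. Lemma 1(a) then gives $\varepsilon(G_w)=O(w)$. As in Lemma 2(b), $(G_w-G_1)/w\to\Lambda\in\mathcal C$, with $v_j=0$ for any cluster that has a single atom. By dominated convergence, the Kullback–Leibler term is
$$\tfrac12w^2\|h_\Lambda-h_{G_2}\|^2+o(w^2).$$

The competitors (4), formed at $G_1$ with $t=w$, have at most $4m$ atoms. Their penalty exceeds $\sigma^2(2m-1)b$ by $O(\sigma^2\sqrt w)=o(w^2)$. Hence $\Lambda$ minimizes $\|h_\Lambda-h_{G_2}\|$ over $\mathcal C$. By Step 1, every $v_j$ is positive. Each of the $2m$ clusters thus has at least two atoms.

*Step 3: the sample.* Fix such a small $w$. By the proof of Theorem 2, any weak limit $G^*$ of $\hat G$ is finitely supported. Dividing (1) by $n$, and using (2) and $\liminf S(\hat T)\ge S(\operatorname{supp}G^*)$, gives $\Psi(G^*)\le\Psi(G)$ for every $G$ with at most $4m$ atoms. By Step 2, $G^*$ has at least $4m$ atoms. So, eventually, does $\hat G$. ♠

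## REFERENCES

Arnold, V. I., Gusein-Zade, S. M., and Varchenko, A. N. (1985). *Singularities of Differentiable Maps, Volume I.* Boston: Birkhäuser.

Chen, J. and Kalbfleisch, J. D. (1996). "Penalized minimum-distance estimates in finite mixture models," *The Canadian Journal of Statistics*, **24**, 167-175.

Chen, J. and Khalili, A. (2008). "Order selection in finite mixture models with a nonsmooth penalty," *Journal of the American Statistical Association*, **103**, 1674-1683.

Fan, J. and Li, R. (2001). "Variable selection via nonconcave penalized likelihood and its oracle properties," *Journal of the American Statistical Association*, **96**, 1348-1360.

Gassiat, E. (2002). "Likelihood ratio inequalities with applications to various mixtures," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **38**, 897-906.

Guha, A., Ho, N., and Nguyen, X. (2021). "On posterior contraction of parameters and interpretability in Bayesian mixture modeling," *Bernoulli*, **27**, 2159-2188.

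Han, Y., Shen, Y., and Wu, Y. (2026). "Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions," arXiv:2610.40566.

Kallenberg, O. (2002). *Foundations of Modern Probability* (2nd ed.). New York: Springer.

Karlin, S. (1968). *Total Positivity.* Stanford: Stanford University Press.

Le, D., Pham, T., Rinaldo, A., and Ho, N. (2026). "Weak limits of parameter estimation in strongly identifiable mixture models," arXiv:2610.25857.

Li, P. and Chen, J. (2010). "Testing the order of a finite mixture," *Journal of the American Statistical Association*, **105**, 1084-1092.

Lindsay, B. G. (1983). "The geometry of mixture likelihoods: A general theory," *The Annals of Statistics*, **11**, 86-94.

Lindsay, B. G. and Roeder, K. (1993). "Uniqueness of estimation and identifiability in mixture models," *The Canadian Journal of Statistics*, **21**, 139-147.

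Manole, T. and Ho, N. (2022). "Refined convergence rates for maximum likelihood estimation under finite mixture models," arXiv:2202.08786.

Manole, T. and Khalili, A. (2021). "Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure," *The Annals of Statistics*, **49**, 3043-3069.

Polyanskiy, Y. and Wu, Y. (2020). "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244.

Rousseau, J. and Mengersen, K. (2011). "Asymptotic behaviour of the posterior distribution in overfitted mixture models," *Journal of the Royal Statistical Society, Ser.* B, **73**, 689-710.

Zhang, Y. and Volgushev, S. (2025). "On a surprising behavior of the likelihood ratio test in non-parametric mixture models," arXiv:2509.05610.
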